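# Bandits with Knapsacks and Improving Advice: The Price of Learning How to Hedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Lyu and Cheung (2023), a decision maker spends a budget under bandit feedback while receiving improving predictions of the total demand. Existing regret bounds add a $\sqrt T$ term for learning to a term for the prediction errors. The true cost of those errors is $\mathrm{Reg}^*$, the minimax regret of a decision maker who knows the rewards. We ask how many times a learner must pay it. For one resource with known mean consumptions, the answer is a staircase. For every non-integer $\gamma>1$, the best guarantee of the form $\gamma\,\mathrm{Reg}^*+\tilde O(T^\alpha)$ has $\alpha=1/(2-2^{-\lfloor\gamma\rfloor})$. For an additive term of order $\sqrt T$, the factor $\gamma=(1+o(1))\log_2\log_2T$ is necessary and sufficient. These are the exponents of batched bandits, although nothing in the model limits adaptivity. The upper bound holds under bandit feedback for any known set of demand and prediction sequences. The lower bound holds even under full feedback.

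## 1 Introduction

A platform that spends a fixed budget over a season faces two unknowns: how well each action performs, and how much traffic will come. Lyu and Cheung (2023) model both. Outcomes at step $t$ are scaled by a demand volume $q_t$, and the decision maker (DM) receives a fresh prediction $\hat Q_t$ of $Q=\sum_tq_t$ at every step. With budget $B=\Theta(T)$ and errors $|\hat Q_t-Q|\le\epsilon_t$, their algorithm OA-UCB has regret

$$\tilde O(\sqrt T)+O\Big(\Big(\frac1Q+\frac1B\Big)\sum_tq_t\epsilon_t\Big).\tag{1}$$

This suggests that the DM pays once for learning and once for imperfect advice. However, the second term ignores the rewards. For given rewards, imperfect advice costs exactly the minimax regret $\mathrm{Reg}^*$ of an *informed* DM, who knows the rewards and hedges optimally against the prediction errors. This can be far below (1). Does a learner also pay $\mathrm{Reg}^*$ only once?

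It does not, because the advice improves over time. The right hedge today between low and high demand depends on how much will be lost later in each case. Later losses come from small reward differences that act for a long time. After $t$ steps a learner sees differences of size $1/\sqrt t$, so it can anticipate a loss of size $\Lambda$ only up to time $\Lambda\sqrt t$. Each time it passes this limit, it can be made to pay again. We show that this account is exact.

### 1.1 Main Contributions

Let $\alpha_k=1/(2-2^{-k})$. The table gives the best additive term that can accompany $\gamma\,\mathrm{Reg}^*$, up to logarithmic factors.

| Factor $\gamma$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(k,k+1)$ | $(1+o(1))\log_2\log_2T$ |
|---|---|---|---|---|---|
| Additive term | $T^{2/3}$ | $T^{4/7}$ | $T^{8/15}$ | $T^{\alpha_k}$ | $T^{1/2}$ |

**Impossibility Results.** Every factor below $k+1$ forces an additive term $\Omega(T^{\alpha_k})$ (Theorem 1). In particular, no constant factor is compatible with $\sqrt T$.

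**Algorithm and Analysis.** For every $\eta>0$, we attain the factor $k+\eta$ with additive term $O(T^{\alpha_k}\log T)$ (Theorem 2). One ingredient is an exact bound on the cost of changing plans in mid-horizon. The other is a perturbed plan that either explores or stays close to every good plan.

**Scope.** We assume one resource, known mean consumptions, and a known set of possible demand and prediction sequences. Without known consumptions, no constant factor brings the exponent below $2/3$ (Proposition 1). We make no claim of computational efficiency.

### 1.2 Literature Review

**Bandits with knapsacks and advice:** The stationary problem has $\tilde O(\sqrt T)$ regret (Badanidiyuru et al., 2013; Agrawal and Devanur, 2014). The closest work to ours is Lyu and Cheung (2023). Huang et al. (2026) carry its prediction-error analysis to constrained model selection, and Drago et al. (2024) use a static prediction. To our knowledge, the trade-off above has not been studied.

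**Hedging against uncertain demand:** Balseiro et al. (2022) obtain competitive ratios under horizon uncertainty. Feng et al. (2025) and Chen et al. (2025) compute minimax policies for shrinking prediction intervals, with no payoffs to learn from samples. Our benchmark is a minimax value of this kind. The budget corridor in Section 4.2 resembles the future-imposed bounds of Chen et al.

**Limited adaptivity:** The exponents $\alpha_k$ and the $\log\log T$ threshold are known under limits on batches or switches (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019; Simchi-Levi and Xu, 2019; Simchi-Levi et al., 2019). We borrow their grid. Here the approximation factor takes the place of the number of batches.

**Other tools:** Our lower bound embeds a guessing game on a tree, as in Littlestone (1988) and Filmus et al. (2023). We also use action elimination (Even-Dar et al., 2006), lazy projection (Lin et al., 2013), and deficit rounding in the spirit of Tijdeman (1980).

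### 1.3 Notation

We write $(x)_+=\max\{x,0\}$, $Q_t=\sum_{s\le t}q_s$ and $\|x-y\|_t=\sum_{s\le t}q_s|x_s-y_s|$. In the lemmas and theorems, $O(\cdot)$ hides only absolute constants.

## 2 Model

There are $T\ge2$ steps, a budget $B$, and actions $\mathcal A=\{0,\dots,K\}$. Action $a$ draws a per-unit reward and consumption $(R_t,C_t)\in[0,1]^2$ from an unknown distribution $P_a$ with mean $(r(a),c(a))$. The null action $0$ yields $(0,0)$. The DM knows $0=c(0)<c(1)<\dots<c(K)$. Let $\Delta$ be the smallest gap between these numbers, so that $K\le1/\Delta$, and let $Z=\{c(1),\dots,c(K)\}$.

**Dynamics.** At step $t$ the DM sees $\hat Q_t$, selects $A_t$, and then sees $q_t\in(0,1]$, $R_t$ and $C_t$. Let $\tau$ be the first $t$ with $\sum_{s\le t}q_sC_s>B$, or $T+1$ if there is none. The DM earns $\sum_{t<\tau}q_tR_t$ and plays the null action after $\tau$.

**On the advice.** A *scenario* is a sequence $\sigma=(\hat Q_t,q_t)_{t\le T}$ fixed in advance. The *history* $h_t$ consists of its first $t$ terms. The DM knows a set $\mathcal S$ containing $\sigma$. Our upper bound allows any $\mathcal S$. Our lower bound uses plain error bounds:

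$$\mathcal S(\epsilon)=\{\sigma:\ q_t\in[\tfrac12,1],\ \hat Q_t\in[\tfrac T2,T],\ |\hat Q_t-Q|\le\epsilon_t\text{ for all }t\}.$$

**Regret.** Let $V(x)=\max\{r^\top u:c^\top u\le x\}$, where $u$ ranges over distributions on $\mathcal A$. The LP benchmark is $\mathrm{OPT}_{\rm LP}=QV(B/Q)$. For a policy $\pi$, define

$$\mathrm{Reg}(\pi,P)=\sup_{\sigma\in\mathcal S}\Big\{\mathrm{OPT}_{\rm LP}-\mathbb E\sum_{t<\tau}q_tR_t\Big\},\qquad\mathrm{Reg}^*(P)=\inf_\pi\mathrm{Reg}(\pi,P).$$

The policy in the infimum may depend on $P$.

**Plans.** The function $V$ is concave, nondecreasing and piecewise linear, so

$$V(x)=\sum_{z\in Z}w_z\min\{x,z\},\qquad w_z\ge0,\quad\sum_zw_z\le1/\Delta.$$

If $w_z>0$, then the action with consumption $z$ has mean reward $V(z)$.

A *plan* $x$ chooses a spending rate $x_t\in[0,2]$ as a function of $h_t$. It must keep $B_t(x)=B-\sum_{s\le t}q_sx_s$ nonnegative. Let $\mathcal Q_t$ be the closure of the set of totals of scenarios that extend $h_t$. For $Q\in\mathcal Q_t$ and weights $v\in\mathbb R_+^Z$, define

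$$\ell_{z,t}(x,Q)=\min\{B,zQ\}-\sum_{s\le t}q_s\min\{x_s,z\}-\min\{B_t(x),z(Q-Q_t)\},$$

and let $L^v_t(x,Q)=\sum_zv_z\ell_{z,t}(x,Q)$. This is the *sunk loss*: the regret that would remain if $Q$ were revealed now and the rest of the budget were spent evenly. At $t=T$ we write $\ell_z(x)$ and $L^v(x)$. Thus $L^w(x)=\mathrm{OPT}_{\rm LP}-\sum_tq_tV(x_t)$.

The next two lemmas are proved in Appendix A.

**Lemma 1.**

(a) For every policy $\pi$ and model $P$, there is a plan $\bar x$ with $L^w(\bar x)\le\mathrm{Reg}(\pi,P)+1/\Delta$ in all scenarios, and with $\bar x_t=\mathbb E\,c(A_t)$ for $t\le B$.

(b) Suppose the DM names a distribution $u_t$ at the end of each step, with $\sum_tq_tc^\top u_t\le B$ surely. Let $A_t$ maximize the *deficit* $\sum_{s<t}q_s(u_s(a)-\mathbf 1\{A_s=a\})$. For the analysis, let this process continue past $\tau$. Then all deficits stay in $[-1,K]$, and

$$\mathbb E\sum_{t<\tau}q_tR_t\ge\mathbb E\sum_{t\le T}q_tr^\top u_t-O(\sqrt T/\Delta^2).$$

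**Lemma 2.** Let $X^+_{z,t}=\sum_{s\le t}q_s(x_s-z)_+$ and $X^-_{z,t}=\sum_{s\le t}q_s(z-x_s)_+$. Then

$$\ell_{z,t}(x,Q)=\max\{X^-_{z,t}-(zQ-B)_+,\ X^+_{z,t}-(B-zQ)_+\}.\tag{2}$$

In particular:

(i) $\ell_{z,t}$ is nonnegative, nondecreasing in $t$, convex in $x$, and $1$-Lipschitz for $\|\cdot\|_t$.

(ii) If $zQ\le B$, then $\ell_{z,t}\ge\max\{X^-_{z,t},\,z(Q-Q_t)-B_t\}$ and $\ell_z=X^-_{z,T}$.

(iii) If $zQ\ge B$, then $\ell_{z,t}\ge\max\{X^+_{z,t},\,B_t-z(Q-Q_t)\}$ and $\ell_z=X^+_{z,T}+B_T$.

By (i) and continuity in $Q$, a bound on the final loss in all scenarios extending $h_t$ also bounds the sunk loss for all $Q\in\mathcal Q_t$. We use this without further comment.

## 3 Impossibility Results

**Theorem 1.** Let $k,n\ge1$ be integers, and put $N=(k+1)n$. Let $T\ge2^{20N(N+1)}$ and $\Lambda=(2^{-20N(N+1)}T)^{\alpha_k}$. There are deterministic consumptions depending only on $N$, with $\Delta=64^{-N}$, together with a budget, nonincreasing error bounds $\epsilon_t$, and a finite family of Bernoulli reward models, such that on $\mathcal S(\epsilon)$:

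(a) every $P$ in the family has $\mathrm{Reg}^*(P)\le\frac{2n+3}4\Lambda+O(\sqrt T/\Delta^2)$;

(b) every policy $\pi$ has $\mathrm{Reg}(\pi,P)\ge\frac{2N-1}4\Lambda$ for some $P$ in the family, even if it observes the rewards of all actions at every step.

The ratio of the leading terms tends to $k+1$ as $n$ grows.

The proof is in Appendix B.1. The predictions reveal $B/Q$ one bit at a time, along a path in a binary tree. The DM must guess each bit before it is revealed, and a wrong guess at an *active* node costs $\Lambda$. The tree has $k+1$ blocks of $n$ levels, and only one exit from each block leads to further active nodes. The informed DM always guesses towards that exit, and so pays in only one block. The learner cannot yet tell which exit it is, and so pays in every block.

The next result, proved in Appendix B.2, explains why we assume known mean consumptions.

**Proposition 1.** Suppose the mean consumptions are unknown. For large $T$ there is an instance with $K=2$ and two models $P^\pm$ such that $\mathrm{Reg}^*(P^\pm)=O(\sqrt T)$, while every policy has regret $\Omega(T^{2/3})$ under one of them.

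## 4 Algorithm and Analysis

Our algorithm, Staged Hedging, solves the informed problem $k$ times with increasingly accurate lower estimates of $w$. We first describe how to change plans and how to explore while following one.

### 4.1 Changing Plans

**Lemma 3 (Splicing).** Fix weights $v\ge0$, a history $h_t$, past rates $x_1,\dots,x_t$ with $B_t(x)\ge0$, and a plan $y$. The past rates have a continuation $x'$ such that, in every scenario extending $h_t$,

$$L^v(x')\le L^v(y)+\max_{Q'\in\mathcal Q_t}\big[L^v_t(x,Q')-L^v_t(y,Q')\big].$$

Both coefficients equal one, which is what makes the steps of the staircase fall at the integers. The proof is in Appendix C.1.

### 4.2 Exploring While Hedging

Fix a history $h_{t_0}$, weights $v\in[0,1/\Delta]^Z$, and numbers $W\in(0,1]$, $\Psi\ge1$ and $\lambda\in(0,\Delta/7]$. In this subsection all scenarios extend $h_{t_0}$. Let $\hat x$ be a plan with $L^v(\hat x)\le\Psi$ in all of them.

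Call $H=\{0\}\cup\{z:v_z\ge W\}$ the *heavy* points. They cut $[0,2]$ into closed *cells*. A history $h_t$ *locates* a cell if the cell contains $\min\{B/Q,2\}$ for all $Q\in\mathcal Q_t$. Let $t_1\ge t_0$ be the first time a cell is located. Denote that cell by $[z_-,z_+]$ and its midpoint by $\bar z$. The *depth* of a rate $\rho$ is

$$e(\rho)=\min\{\rho-z_-,\,z_+-\rho\}=\tfrac12(z_+-z_-)-|\rho-\bar z|.$$

A rate of positive depth can be realized by mixing all actions in the cell. It therefore allows exploration without changing the spending.

Call $z\in Z$ *outer* if $z\notin(z_-,z_+)$ and $v_z>0$, and put $M_z=3\Psi/v_z$. Put $M_0=0$. Let $D_t^-=\min\mathcal Q_t-Q_t$ and $D_t^+=\max\mathcal Q_t-Q_t$ be the extreme remaining demands. For $t\ge t_1$, the *corridor* $[\underline B_t,\overline B_t]$ is given by

$$\underline B_t=\max_{z=0\text{ or outer }z\le z_-}(zD_t^+-M_z),\qquad\overline B_t=\min_{\text{outer }z\ge z_+}(zD_t^-+M_z),$$

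with $\min\emptyset=\infty$. By Lemma 2(ii) and (iii), any plan $y$ satisfies

$$v_z\ell_{z,t}(y,Q)\le3\Psi\ \text{ for all outer $z$ and all }Q\in\mathcal Q_t\quad\Longrightarrow\quad B_t(y)\in[\underline B_t,\overline B_t].\tag{3}$$

This applies to $\hat x$, so the corridor is nonempty.

The *explorer* $\tilde x$ equals $\hat x$ through step $t_1$. Afterwards, $B_t(\tilde x)$ is the projection of $B_{t-1}(\tilde x)-q_t\bar z$ onto the corridor. Define

$$x=(1-\lambda)\hat x+\lambda\tilde x,\qquad E_t=\sum_{t_1<s\le t}q_s\,e(x_s)_+.$$

**Lemma 4 (Exploration).** The sequence $x$ is a plan. At every $t\ge t_0$ with $E_t\le2\Psi/W$:

(a) $L^v_t(x,Q)\le(1+40\lambda/\Delta^2)\Psi$ for all $Q\in\mathcal Q_t$;

(b) if a plan $y$ has $L^v(y)\le\Gamma$ in all scenarios, then $\|x-y\|_t\le2\|x-y\|_{t_0}+O\big(\frac{\Psi+\Gamma}{\lambda W}\big)$;

(c) $\sum_{t_0<s\le t}q_s\operatorname{dist}(x_s,H)=O\big(\frac{\Psi}{\lambda W}\big)$.

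Part (b) says that, until $x$ has explored enough, it stays close to every good plan, including the unknown informed one. The proof is in Appendix C.2.

### 4.3 Details on Staged Hedging

Fix an integer $k\ge1$ and $\eta\in(0,1]$. With a large absolute constant $C_0$, set

$$\xi=\frac{\eta}{C_0k^2},\qquad\lambda=\frac{\xi\Delta^2}{40},\qquad\kappa=2^{-k}\xi\lambda\Delta,\qquad m=\frac{512\,T^{\alpha_k}\ln T}{\kappa^2\Delta^3},$$

$$W_j=T^{-\alpha_k(1-2^{-j})},\qquad\delta_j=\kappa\Delta W_j/8.$$

Then $W_0=1$, $W_j^2=W_{j-1}T^{-\alpha_k}$ and $W_kT=T^{\alpha_k}$.

The algorithm produces rates $x_t$ and distributions $u_t$ with $c^\top u_t\le x_t$. It selects actions by Lemma 1(b). If $B<m+1$, it plays the null action throughout.

**Stage 0.** Use $x_t=1$ and the uniform $u_t$ until $Q_t\ge m$. Set $I_1=[0,2]$ and $\mathcal A_1=\mathcal A$.

**Stage $j=1,\dots,k$.**

1. *Estimate.* Let $\hat r$ be the sample means. For $\rho\in I_j$, let $\hat V_j(\rho)=\max\{\hat r^\top u:c^\top u\le\rho,\ u\text{ supported on }\mathcal A_j\}$. For $z\in Z$ in the interior of $I_j$, let $\hat w_z$ be the drop in the slope of $\hat V_j$ at $z$, and set $v^j_z=(\hat w_z-\kappa W_j/2)_+$. Keep $v_z^j=v_z^{j-1}$ for all other $z$. Let $H_j=\{0\}\cup\{z:v^j_z\ge W_j\}$.

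2. *Decode rates.* For $z\in H_j\cap I_j$, let $u^j(z)$ be the action with consumption $z$. At the other points of $(Z\cup\{2\})\cap I_j$, let $u^j$ be a maximizer in the definition of $\hat V_j$. Extend $u^j$ to $I_j$ by linear interpolation.

3. *Hedge.* Let $\Psi_j=m+\inf_{x'}\sup_\sigma L^{v^j}(x')$, over continuations $x'$ of the rates used so far and scenarios extending the current history. Choose a continuation $\hat x$ with $\sup_\sigma L^{v^j}(\hat x)\le\Psi_j$.

4. *Choose rates.* If $j=k$, follow $\hat x$ to the end. Otherwise follow the plan $x$ of Section 4.2, with parameters $(v^j,W_j,\Psi_j,\lambda)$, until $E_t\ge m/W_j$. When a cell is located, choose it inside $I_j$, call it $I_{j+1}$, and set
$$\mathcal A_{j+1}=\{a\in\mathcal A_j:\ c(a)\in I_{j+1},\ \hat r(a)\ge\hat V_j(c(a))-2\delta_j\}.$$

5. *Choose distributions.* Normally, $u_t=u^i(x_t)$ for the largest $i\le j$ with $x_t\in I_i$. If $j<k$, $t>t_1$ and $e(x_t)>0$, then explore instead:
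$$u_t=\phi_t\,\mathrm{Unif}(\mathcal A_{j+1})+(1-\phi_t)\,u^j(x_t'),\qquad\phi_t=\frac{e(x_t)}2,\qquad x_t'=\frac{x_t-\phi_t\bar c}{1-\phi_t},$$
where $\bar c$ is the average consumption in $\mathcal A_{j+1}$.

These steps are well defined for any estimates. The endpoints of $I_j$ lie in $H_j\cup\{2\}$, so $I_j$ is a union of cells. The action at the left endpoint of $I_{j+1}$ lies on the graph of $\hat V_j$, so it survives. Cells have length at most $2$, so $x_t'\in I_{j+1}$. To avoid questions of measurability, we form $\hat r$ from Bernoulli draws with means $R_t$.

### 4.4 Performance Guarantees

**Theorem 2.** For every $\mathcal S$, $B$, $T$, $k\ge1$ and $\eta\in(0,1]$, Staged Hedging satisfies, for all $P$ with mean consumptions $c$,

$$\mathrm{Reg}(\pi,P)\le(k+\eta)\,\mathrm{Reg}^*(P)+O\big(4^kk^9\eta^{-4}\Delta^{-10}\,T^{\alpha_k}\ln T\big).$$

We have not optimized the dependence on $k$, $\eta$ or $\Delta$.

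**Comparison with the lower bound.** Say that $(\gamma,\alpha)$ is *achievable* if for every $c$ there is a constant $C$ with the following property. For all $T$, $B$ and $\mathcal S$, some policy has $\mathrm{Reg}(\pi,P)\le\gamma\,\mathrm{Reg}^*(P)+CT^\alpha$ for all $P$ with mean consumptions $c$.

**Corollary 1.** For non-integer $\gamma>1$, the infimum of the achievable exponents is $1/(2-2^{-\lfloor\gamma\rfloor})$.

**Corollary 2.** For large $T$, on every instance some policy guarantees

$$\mathrm{Reg}\le(\log_2\log_2T+2)\,\mathrm{Reg}^*+\sqrt T\,(\Delta^{-1}\ln T)^{O(1)}.$$

For any fixed $\eta\in(0,1)$ and $C>0$, and all large $T$, there is an instance on which no policy guarantees

$$\mathrm{Reg}\le(1-\eta)(\log_2\log_2T)\,\mathrm{Reg}^*+\sqrt T\,(\Delta^{-1}\ln T)^C.$$

The corollaries are proved in Appendix C.4.

**Comparison with (1).** By definition, $\mathrm{Reg}^*(P)$ is at most the regret of OA-UCB or of any other policy. It can be polynomially smaller than (1). For the model $P^+$ of Proposition 1, with its consumptions known, Corollary 2 gives regret $\tilde O(\sqrt T)$, whereas (1) is $\Omega(T^{2/3})$. On the other hand, OA-UCB needs neither $c$ nor the error bounds, and it handles several resources.

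### 4.5 Proof Sketch of Theorem 2

Let $y$ be a near-optimal informed plan, with loss $\Gamma\approx\mathrm{Reg}^*$. Since $v^j\le w$, the plan $y$ has loss at most $\Gamma$ under every $v^j$.

During stage $j$ our sunk loss stays below roughly $\Psi_j$. At the end of the stage, each weight changes by at most $\kappa W_j$. Lemma 4(b) bounds our distance from $y$ by a multiple of $(\Psi_j+\Gamma)/W_j$, so the update affects both plans almost equally. Splicing onto $y$ then gives $\Psi_{j+1}\lesssim\Psi_j+\Gamma$, and hence $\Psi_k\lesssim k\Gamma$. The remaining estimation error costs about $W_kT=T^{\alpha_k}$. The full proof is in Appendix C.3.

## 5 Conclusion

With improving advice, the costs of learning and of demand uncertainty do not simply add. A learner that accepts an additive term $T^{\alpha_k}$ pays the informed regret $k$ times, and one that insists on $\sqrt T$ pays it $\log_2\log_2T$ times.

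Three questions remain open. At an integer factor $\gamma=k\ge2$, our results only place the exponent in $[\alpha_k,\alpha_{k-1}]$. Our splicing argument is one-dimensional, and we do not know the trade-off for several resources. Finally, we do not know whether the hedging step can be carried out in polynomial time on $\mathcal S(\epsilon)$.

## A Proofs for Section 2

### A.1 Proof for Lemma 1

(a) The rate $\mathbb E\,c(A_t)$ depends on the scenario only through $h_t$. The policy's expected reward is at most $\sum_tq_tV(\mathbb E\,c(A_t))$. These rates spend $\mathbb E\sum_tq_tC_t\le B+1$. Truncate them once their cumulative spending reaches $B$. Since $V$ is $(1/\Delta)$-Lipschitz, this loses at most $1/\Delta$. No step $t\le B$ is affected.

(b) The deficits sum to zero. Only a largest one, which is nonnegative, can decrease, and it decreases by at most $1$. Hence all deficits lie in $[-1,K]$, and their positive parts sum to at most $K$. It follows that

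$$\sum_tq_tr(A_t)\ge\sum_tq_tr^\top u_t-K,\qquad\sum_tq_tc(A_t)\le B+K.$$

Since $r(a)\le c(a)/\Delta$, the expected reward lost by stopping is at most

$$1+\frac1\Delta\,\mathbb E\sum_{t>\tau}q_tC_t\le1+\frac1\Delta\,\mathbb E\Big(\sum_{t\le T}q_tC_t-B\Big)_+\le1+\frac{K+\sqrt T}\Delta.$$

The last step uses that the martingale $\sum_tq_t(C_t-c(A_t))$ has variance at most $T$. ∎

### A.2 Proof for Lemma 2

Put $g=B-zQ$. Then $\min\{B,zQ\}=zQ-(-g)_+$ and $\sum_{s\le t}q_s\min\{x_s,z\}=zQ_t-X^-$. Also,

$$B_t-z(Q-Q_t)=g-X^++X^-.\tag{4}$$

Substituting gives $\ell_{z,t}=X^--(-g)_++(X^+-X^--g)_+$, which is (2). Part (i) follows from (2). Parts (ii) and (iii) follow from (2) and (4), because the left side of (4) equals $B_T\ge0$ at $t=T$. ∎

## B Proofs for Section 3

### B.1 Proof for Theorem 1

**Actions.** Let $g_i=64^{-i}$. A node of level $i\le N$ is a string $\nu\in\{\pm1\}^{i-1}$. Every string $\nu$ of length at most $N$ has a center $\zeta_\nu=\frac12+\sum_l\nu_lg_l$. A node of level $i$ owns the two *points* $\zeta_\nu\pm g_i/2$. Let $Z$ consist of all these points and the number $1$. Then $K<2^{N+1}$.

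All centers and points in the subtree of a level-$i$ node lie within $2g_i$ of its center. So the subtrees of its two children lie outside its two points, on opposite sides, at distance at least $g_i/2-2g_{i+1}=30g_{i+1}$. This gives:

(∗) Two points of levels at most $i$ are at least $30g_i$ apart, unless they belong to the same level-$i$ node.

In particular, $\Delta=g_N$. All centers and points lie in $[15/32,17/32]$.

**Periods.** Level $i$ belongs to block $j=\lceil i/n\rceil-1\in\{0,\dots,k\}$. Put $G=2^{20N}$, $t_0=0$, and

$$\bar t_i=G^i\Lambda^{2-2^{-j}},\qquad t_i=\lfloor\bar t_i\rfloor,\qquad s_i=t_i-t_{i-1},\qquad\omega_i=\frac{\Lambda}{g_is_i}.$$

Period $i$ is $(t_{i-1},t_i]$. Since $\Lambda\ge1$, we have $\bar t_{i+1}\ge G\bar t_i$ and $s_i\ge\bar t_i/2$. Also $t_N\le T/G$. If level $i<N$ ends a block, then

$$\bar t_{i+1}\ge G\Lambda\sqrt{\bar t_i}.\tag{5}$$

Level $l$ has $2^l$ points. With $A=2^{7N+2}$,

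$$\Omega_i:=\sum_{l=i}^N2^l\omega_l\le A\Lambda/\bar t_i.\tag{6}$$

Set $B=3T/8$. Set $\epsilon_t=4g_iT$ in period $i$, and $\epsilon_t=0$ after $t_N$.

**Models.** Fix $p\in\{\pm1\}^N$. A node in block $j$ is *active* if it agrees with $p$ in the first $jn$ coordinates. Give weight $\omega_i$ to both points of each active level-$i$ node, weight $0$ to the other points, and weight $1/2$ to $z=1$. Let $P^p$ have independent Bernoulli rewards with means $r(a)=\sum_zw_z\min\{c(a),z\}$. Its function $V$ has exactly these weights. Since $\Omega_1\le1/4$, all non-null means lie in $[0.2,0.8]$.

**Proof of (a).** Take any scenario in $\mathcal S(\epsilon)$, and put $\theta=B/Q$. In period $i$, we have $|B/\hat Q_t-\theta|\le6g_i$. Consider the window

$$\mathcal J_t=[B/\hat Q_t-7g_i,\ B/\hat Q_t+7g_i]\subset(0,1).$$

By (∗), the following plan covers all cases.

- If $\mathcal J_t$ contains no point of level at most $i$, use the rate $B/\hat Q_t$.
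- If it contains exactly one such point, use that point.
- If it contains the two points of a level-$i$ node $\nu$, use $\zeta_\nu+p_ig_i/2$ when $\nu=p_{<i}$ and $i\le kn$. Otherwise use $\zeta_\nu$.

After $t_N$ the total $Q$ is known, and the plan spends the remaining budget evenly. Its loss is therefore $L^w_{t_N}(x,Q)$.

If $|z-\theta|\ge g_N/4$, then $|B-zQ|\ge g_NT/8\ge t_N$. In that case (2) shows that $\ell_{z,t_N}$ equals $X^-$ for $z<\theta$ and $X^+$ for $z>\theta$. In all cases, $\ell_{z,t_N}\le X^-+X^+$. We may thus bound the loss by charging $w_zq_t|x_t-z|$ whenever $z$ lies in the convex hull of $x_t$ and $[\theta-g_N/4,\theta+g_N/4]$. That hull is contained in $\mathcal J_t$.

Charges in period $i$ to points of level above $i$, summed over $i$, total at most $\sum_it_i\Omega_{i+1}\le NA\Lambda/G\le\Lambda/4$. Other nonzero charges occur only in the third case of the plan.

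Define $p'$ recursively by $p_i'=+1$ if $\theta\ge\zeta_{p'_{<i}}$, and $p_i'=-1$ otherwise. In the third case, $|\zeta_\nu-\theta|\le13g_i$. Moreover, $\nu_l(\zeta_\nu-\zeta_{\nu_{<l}})\ge62g_i$ for each $l<i$. Hence $\nu=p'_{<i}$. Of the two points of $\nu$, only $\zeta_\nu+p_i'g_i/2$ can receive a nonzero charge. Its total charge in period $i$ is:

- zero, if $\nu$ is inactive, or if $i\le kn$ and $p'_{\le i}=p_{\le i}$;
- at most $\Lambda$, if $i\le kn$ is the first coordinate where $p'$ and $p$ differ;
- at most $\Lambda/2$ otherwise.

If $p'$ first differs from $p$ in a block $j<k$, then its nodes in later blocks are inactive. The sum of these charges is then at most $\Lambda+(n-1)\Lambda/2$. Otherwise only block $k$ is charged, for at most $n\Lambda/2$. So the plan loses at most $(2n+3)\Lambda/4$, and Lemma 1(b) gives (a).

**Proof of (b).** Define a scenario $\sigma^p$ as follows. Let $q_t=1$ through $t_N$. Afterwards let $q_t$ be the constant that makes $Q=B/\zeta_p\in[0.7T,0.8T]$. Let $\hat Q_t=B/\zeta_{p_{<i}}$ in period $i$, and $\hat Q_t=Q$ after $t_N$. The error in period $i$ is at most $2g_iB(32/15)^2\le4g_iT$. Hence $\sigma^p\in\mathcal S(\epsilon)$.

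Let $\bar x^p$ be the rates of Lemma 1(a) under $(P^p,\sigma^p)$. The proof of that lemma does not depend on the form of the feedback. The point $z_i=\zeta_{p_{<i}}+p_ig_i/2$ has weight $\omega_i$, and $p_i(\zeta_p-z_i)>0$. Lemma 2(ii) and (iii) give

$$L^w(\bar x^p)\ge\sum_{i=1}^N\omega_i\sum_{t\in\text{period }i}p_i(z_i-\bar x^p_t).\tag{7}$$

Let $p^+$ and $p^-$ differ only in coordinate $i$, where they equal $+1$ and $-1$. Let $i^*$ be the last level of the block of $i$. The two scenarios agree through $t_i$.

If $i^*=N$, the two models coincide. Otherwise their weights differ only at levels above $i^*$. By (5) and (6), their mean rewards then differ by at most $\Omega_{i^*+1}\le A/(G\sqrt{\bar t_{i^*}})$. For Bernoulli means $b,b'\in[0.2,0.8]$, the KL divergence is at most $(b-b')^2/0.16$. By Pinsker's inequality, the laws of all rewards through $t_i$ are within total variation distance

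$$2\sqrt K\,A/G\le2^{3-12N}\le g_i/(2N).$$

So $|\bar x_t^{p^+}-\bar x_t^{p^-}|\le g_i/(2N)$ in period $i$. The $i$-th terms of (7) for $p^+$ and $p^-$ therefore sum to at least

$$\omega_is_ig_i\Big(1-\frac1{2N}\Big)=\Lambda\Big(1-\frac1{2N}\Big).$$

In the last block the models coincide, so the sum is at least $\Lambda$. Averaging over $p$, some $p$ has

$$L^w(\bar x^p)\ge\frac{N\Lambda}2-\frac{kn\Lambda}{4N}\ge\frac{2N-1}4\Lambda.\tag{8}$$

Finally, the term $1/\Delta$ of Lemma 1(a) is not needed here. Consumption is deterministic, and $\tau$ is determined by $A_1,\dots,A_\tau$. The rates $\mathbb E[c(A_t)\mathbf 1\{t<\tau\}]$ therefore form a plan whose value is at least the policy's expected reward. They agree with $\bar x^p$ through $t_N$, so (7) and (8) apply to them. This proves (b). ∎

### B.2 Proof for Proposition 1

Let $B=T/4$, $n=\lfloor T^{2/3}/10\rfloor$ and $\delta=2n/T$. The model $P^\pm$ has deterministic rewards $(3/4,1)$ and Bernoulli consumptions with means $c^\pm=(1\pm\delta)(1/4,1/2)$. In both models, both weights are at least $1/2$.

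There are two scenarios, with the same predictions and with $q_t=1$ for $t\le n$. Afterwards $q_t$ is constant, with $Q=T$ or $Q=T/2$. Thus $q_{n+1}$ reveals $Q$.

Under $P^+$, use the rate $c^+(1)$ for $n$ steps and then spend evenly. For $z=c^+(2)$ we have $X^-_{z,n}\le n/2\le zQ-B$, so the loss is zero by (2). Under $P^-$, use the rate $c^-(2)$ instead. For $z=c^-(1)$ we have $X^+_{z,n}\le n/2\le B-zQ$, so the loss is again zero. Lemma 1(b) gives $\mathrm{Reg}^*(P^\pm)=O(\sqrt T)$.

Now fix a policy. Let $\bar x^+$ be its plan under $(P^+,Q=T)$, and $\bar x^-$ its plan under $(P^-,Q=T/2)$. The first $n$ steps have KL divergence at most $5n\delta^2\le0.02$. Hence $|\bar x_t^+-\bar x_t^-|\le0.1+\delta$ for $t\le n$. By Lemma 2, the two losses sum to at least

$$\frac12\sum_{t\le n}\big(\bar x^+_t-c^+(1)+c^-(2)-\bar x_t^-\big)\ge\frac n2(0.15-2\delta).$$

Lemma 1(a) completes the proof. ∎

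## C Proofs for Section 4

### C.1 Proof for Lemma 3

Let $V_v(\rho)=\sum_zv_z\min\{\rho,z\}$ and $F(\beta,D)=\sum_zv_z\min\{\beta,zD\}$. For $D>0$, we have $F(\beta,D)=DV_v(\beta/D)$. Put $\beta=B_t(x)$ and $\beta'=B_t(y)$. By the definition of $L_t^v$, it suffices to find a continuation and a value $D\in\{D_t^-,D_t^+\}$ with

$$\sum_{s>t}q_s\big(V_v(y_s)-V_v(x'_s)\big)\le F(\beta',D)-F(\beta,D).\tag{9}$$

Regard the future rates as functions of the demand volume elapsed since $t$. We may let $x'$ vary within a step and exceed $2$. Indeed, $q_s$ is part of $h_s$, so we can afterwards average $x'$ within each step and cap it at $2$. This neither raises the spending nor lowers the reward.

**Case 1: $\beta\le\beta'$.** Take $D=D_t^+$. If $D=0$, no steps remain. Otherwise let $\rho=\beta/D$. Set $x'=y-d$, where $d=(y-\rho)_+$ until $\int d$ reaches $\beta'-\beta$, and $d=0$ afterwards.

If that level is reached, $x'$ spends at most $\beta$. If not, then $x'\le\rho$ throughout, and it spends at most $\rho D=\beta$. So $x'$ is feasible.

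By concavity, $V_v(y)-V_v(x')\le V_v(\rho+d)-V_v(\rho)$. Extend $d$ by zero to $[0,D]$. By Jensen's inequality and monotonicity, the integral of the right side is at most $D[V_v(\beta'/D)-V_v(\rho)]$. This is (9).

**Case 2: $\beta>\beta'$.** Take $D=D_t^-$. If $D=0$, let $x'=y$. Otherwise let $\rho=\beta/D$. Set $x'=y+d$, where $d=(\rho-y)_+$ until $\int d$ reaches $\beta-\beta'$, and $d=0$ afterwards. This is feasible.

Every scenario has at least $D$ volume left, and $\int_0^D(\rho-y)_+\ge\beta-\beta'$. So the level is reached within $[0,D]$. By concavity, $V_v(x')-V_v(y)\ge V_v(\rho)-V_v(\rho-d)$. By Jensen's inequality, the total gain is at least $D[V_v(\rho)-V_v(\beta'/D)]$. This is (9). ∎

### C.2 Proof for Lemma 4

**Step 1: before a cell is located.** If $h_t$ locates no cell, then some $z\in H\setminus\{0\}$ and some $Q,Q'\in\mathcal Q_t$ satisfy $zQ\le B\le zQ'$. Lemma 2(ii) and (iii) give $\|\hat x-z\|_t\le2\Psi/W$ and $\|y-z\|_t\le2\Gamma/W$. Applying this at time $t-1$, we get, for $t_0<t\le t_1$,

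$$\|x-y\|_t\le\frac{2(\Psi+\Gamma)}W+2,\qquad\sum_{s\le t}q_s\operatorname{dist}(x_s,H)\le\frac{2\Psi}W+2.\tag{10}$$

Since $x=\hat x$ through $t_1$, parts (a)–(c) hold for $t\le t_1$. From now on, let $t>t_1$.

**Step 2: the explorer at outer points.** For $s>t_1$, we have $D^+_{s-1}\ge D_s^++q_s$ and $D^-_{s-1}\le D_s^-+q_s$. Also, $B_{s-1}(\tilde x)$ lies in the corridor at time $s-1$. This has two consequences.

- If $\tilde x_s<\bar z$, then $B_s(\tilde x)=\underline B_s$, and $\tilde x_s\ge z'$ for any $z'$ attaining $\underline B_s$.
- If $\tilde x_s>\bar z$, then $B_s(\tilde x)=\overline B_s$, and $\tilde x_s\le z'$ for any $z'$ attaining $\overline B_s$.

Thus $0\le\tilde x_s\le3/2$ and $B_s(\tilde x)\ge0$. So $\tilde x$ and $x$ are plans.

Let $z\le z_-$ be outer, and let $s>t_1$ be the first step, if any, with $\tilde x_s<z$. Then $\underline B_s$ is attained at some $z'\le z-\Delta$. The inequality $z'D_s^+-M_{z'}\ge zD_s^+-M_z$ gives $D_s^+\le M_z/\Delta$. Hence $X_z^-(\tilde x)$ grows by at most $1+M_z/\Delta$ after $t_1$.

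Let $z\ge z_+$ be outer. If $\tilde x$ never exceeds $z$ after $t_1$, then $X_z^+(\tilde x)$ does not grow, and $B_T(\tilde x)\le M_z$. Otherwise, at the first such step $s$, the bound $\overline B_s$ is attained at some $z'\ge z+\Delta$. This gives $D_s^-\le M_z/\Delta$, and so $B_s(\tilde x)\le2M_z/\Delta$. The growth of $X_z^+(\tilde x)$ after $t_1$, plus $B_T(\tilde x)$, is then at most $1+2M_z/\Delta$.

We have $v_z(1+2M_z/\Delta)\le7\Psi/\Delta$. By Lemma 2, every outer $z$ therefore satisfies

$$v_z\ell_z(\tilde x)\le v_z\ell_z(\hat x)+\frac{7\Psi}\Delta,\qquad v_z\ell_z(x)\le v_z\ell_z(\hat x)+\frac{7\lambda\Psi}\Delta\le2\Psi.\tag{11}$$

Let $o(\rho)=\operatorname{dist}(\rho,[z_-,z_+])$ and $\mathrm{out}(x)=\sum_{s\le T}q_so(x_s)$. Each endpoint of the cell is $0$, is $2$, or has weight at least $W$. So Lemma 2 and (11) give

$$\mathrm{out}(\hat x)\le\frac\Psi W,\quad\mathrm{out}(y)\le\frac\Gamma W,\quad\mathrm{out}(x)\le\frac{4\Psi}W,\quad\mathrm{out}(\tilde x)\le\frac{16\Psi}{\Delta W}.\tag{12}$$

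**Step 3: part (a).** Let $z\in Z\cap(z_-,z_+)$, so that $v_z<W$. Suppose $(z-x_s)_+>(z-\hat x_s)_+$. Then $x_s<z$, and the difference is at most

$$\hat x_s-x_s=\frac\lambda{1-\lambda}(x_s-\tilde x_s)\le2\lambda\big((x_s-z_-)_++o(\tilde x_s)\big).$$

Since $z_+-x_s\ge\Delta$, we have $(x_s-z_-)_+\le2e(x_s)_+/\Delta$. The symmetric argument applies to $(x_s-z)_+$. By (2) and (12),

$$\ell_{z,t}(x,Q)-\ell_{z,t}(\hat x,Q)\le\frac{4\lambda E_t}\Delta+2\lambda\,\mathrm{out}(\tilde x)\le\frac{40\lambda\Psi}{\Delta W}.$$

Together with (11), this gives $v_z\ell_{z,t}(x,Q)\le v_z\ell_z(\hat x)+40\lambda\Psi/\Delta$ for every $z\in Z$ and every scenario extending $h_t$. Summing over $z$ proves (a).

**Step 4: part (b).** Let $\mu=\Psi/(2\Psi+\Gamma)\le1/2$ and $y'=(1-\mu)x+\mu y$. By (11) and convexity, $v_z\ell_z(y')\le3\Psi$ for outer $z$. By (3), $y'$ stays in the corridor.

Put $b_s=B_s(\tilde x)+\bar zQ_s$ and $b_s'=B_s(y')+\bar zQ_s$. Then $b_s$ is the projection of $b_{s-1}$ onto an interval containing $b_s'$. Hence

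$$|b_s-b_{s-1}|+|b_s-b'_s|=|b_{s-1}-b_s'|\le|b_{s-1}-b'_{s-1}|+|b_s'-b_{s-1}'|.$$

Here $|b_s-b_{s-1}|=q_s|\tilde x_s-\bar z|$ and $|b'_s-b'_{s-1}|=q_s|y'_s-\bar z|$. Summing over $t_1<s\le t$ gives

$$\sum_sq_se(y'_s)\le\sum_sq_se(\tilde x_s)+\mu\|x-y\|_{t_1}.\tag{13}$$

For the right side, concavity of $e$ gives $e(x_s)\ge\lambda e(\tilde x_s)-o(\hat x_s)$. So

$$\sum_sq_se(\tilde x_s)\le\frac{E_t+\mathrm{out}(\hat x)}\lambda\le\frac{3\Psi}{\lambda W}.$$

For the left side, use $\rho-z_-\ge|\rho-z_-|-2o(\rho)$ at $\rho=x_s$ and at $\rho=y_s$. Since $1-\mu\ge\mu$,

$$y'_s-z_-\ge\mu|x_s-y_s|-2o(x_s)-2\mu\,o(y_s).$$

The same bound holds for $z_+-y'_s$, and hence for $e(y'_s)$. Substitute into (13), use (12), and divide by $\mu$:

$$\|x-y\|_t\le2\|x-y\|_{t_1}+\frac{11(2\Psi+\Gamma)}{\lambda W}+\frac{2\Gamma}W.$$

This is (b) if $t_1=t_0$. Otherwise, bound $\|x-y\|_{t_1}$ by (10).

**Step 5: part (c).** Let $s>t_1$. If $z_+<2$, then $\operatorname{dist}(x_s,H)\le e(x_s)_++o(x_s)$. If $z_+=2$, then $2-x_s\ge\lambda/2$ because $\tilde x_s\le3/2$. In that case $\operatorname{dist}(x_s,H)\le4e(x_s)_+/\lambda+o(x_s)$. Sum these bounds and use (10) and (12). ∎

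### C.3 Proof for Theorem 2

Put $\Gamma=\mathrm{Reg}^*(P)+2/\Delta$. By Lemma 1(a), some plan $y$ has $0\le L^w(y)\le\Gamma$ in all scenarios.

Fix a scenario. If $B<m+1$, or if the horizon ends in stage 0, then $\mathrm{OPT}_{\rm LP}\le(m+1)/\Delta$ and the theorem holds. Otherwise let $J\le k$ be the last stage. Let stage $j$ end at step $T_j$, so that $T_J=T$. We write $x$ for the rates actually used.

In every stage $1\le j<k$ we have $E_t\le m/W_j+1\le2\Psi_j/W_j$. So Lemma 4 applies throughout the stage.

**Step 1: estimates.** By Hoeffding's inequality, the following event has probability at least $1-2K/T$: for every action and every $n\le T$, the mean of its first $n$ samples is within $\sqrt{\ln T/n}$ of $r(a)$. Its complement adds at most $2K$ to the regret. We work on this event.

When stage $j$ starts, each $a\in\mathcal A_j$ has $\sum_tq_tu_t(a)\ge m/(2(K+1)W_{j-1})$. By Lemma 1(b) and $q_t\le1$, its number of samples is at least

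$$\frac m{2(K+1)W_{j-1}}-K\ge\frac{m\Delta}{8W_{j-1}}=\frac{\ln T}{\delta_j^2}.$$

So $|\hat r(a)-r(a)|\le\delta_j$ on $\mathcal A_j$.

We claim that $\mathcal A_j$ contains every action with $c(a)\in I_j$ that is null or has $w_{c(a)}>0$. We also claim that each endpoint of $I_j$ is $0$, is $2$, or has $w_z>0$. Both claims hold for $j=1$.

Suppose they hold for $j$. Then on $I_j$ the value $V$ is attained by actions in $\mathcal A_j$, so $|\hat V_j-V|\le\delta_j$ there. Comparing slopes gives $|\hat w_z-w_z|\le4\delta_j/\Delta=\kappa W_j/2$. Hence

$$w_z-\kappa W_j\le v^j_z\le w_z\qquad\text{for $z\in Z$ in the interior of }I_j.\tag{14}$$

In particular $v^j\le w$ everywhere, so nonzero heavy points have $w_z>0$. An action with $r(a)=V(c(a))$ passes the reward test that defines $\mathcal A_{j+1}$. The claims therefore hold for $j+1$.

**Step 2: each stage adds $\Gamma$.** Let $\bar\Psi_j=\max\{\Gamma,\Psi_1,\dots,\Psi_j\}$. Since $v^j\le w$, we have $L^{v^j}(y)\le\Gamma$. Start from $\|x-y\|_{T_0}\le m+1$ and apply Lemma 4(b) stage by stage. For $1\le j\le\min\{J,k-1\}$, this gives $\|x-y\|_{T_j}=O(2^j\bar\Psi_j/(\lambda W_j))$. By the choice of $\kappa$,

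$$K\kappa W_j\|x-y\|_{T_j}=O(\xi\bar\Psi_j).\tag{15}$$

After stage 0, each $\ell_{z,T_0}(x,Q)$ is at most $m+1$. So Lemma 3 gives $\Psi_1\le\Gamma+3m/\Delta$.

For $1\le j<J$, (14) gives $|v_z^{j+1}-v_z^j|\le\kappa W_j$ for all $z$. By Lemma 3, Lemma 2(i), Lemma 4(a) and (15),

$$\begin{aligned}\Psi_{j+1}&\le m+\Gamma+\max_{Q\in\mathcal Q_{T_j}}\big[L_{T_j}^{v^{j+1}}(x,Q)-L_{T_j}^{v^{j+1}}(y,Q)\big]\\&\le m+\Gamma+\max_{Q\in\mathcal Q_{T_j}}L_{T_j}^{v^j}(x,Q)+K\kappa W_j\|x-y\|_{T_j}\\&\le m+\Gamma+(1+O(\xi))\bar\Psi_j.\end{aligned}$$

Therefore

$$\bar\Psi_J\le(1+O(k\xi))\,J\,(\Gamma+3m/\Delta).\tag{16}$$

**Step 3: returning to the true weights.** We have $L^{v^J}(x)\le(1+\xi)\Psi_J$. This follows from Lemma 4(a) if $J<k$, and from the choice of $\hat x$ if $J=k$. It remains to bound $\sum_z(w_z-v_z^J)\ell_z(x)$.

First let $z$ lie outside the interior of $I_J$. Then for some $i<J$, it lies in the interior of $I_i$ but not in that of $I_{i+1}$. By (14), $w_z-v_z^J\le\kappa W_i$. The endpoint $z^*$ of $I_{i+1}$ nearest to $z$ has $v^J_{z^*}\ge W_i$. Since $I_{i+1}$ was located, Lemma 2(ii) and (iii) give

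$$\ell_z(x)\le\ell_{z^*}(x)\le2\Psi_J/W_i.\tag{17}$$

These points contribute at most $2K\kappa\Psi_J=O(\xi\Psi_J)$ in total.

Now consider the points in the interior of $I_J$. If $J=k$, they contribute at most $K\kappa W_kT\le m$. If $J<k$, use $\ell_z(x)\le\ell_z(y)+\|x-y\|_T$ and (15). They then contribute at most $\Gamma+O(\xi\bar\Psi_J)$. In both cases,

$$L^w(x)\le(1+O(\xi))\bar\Psi_J+\Gamma\,\mathbf 1\{J<k\}+m.\tag{18}$$

**Step 4: from rates to distributions.** We bound $\sum_tq_t(V(x_t)-r^\top u_t)$. Stage 0 contributes at most $m+1$.

On $I_i$, let $f_i(\rho)=V(\rho)-r^\top u^i(\rho)$. This function takes values in $[0,2\delta_i]$, vanishes on $H_i\cap I_i$, and is linear between consecutive points of $Z\cup\{0,2\}$. It is therefore $\kappa W_i$-Lipschitz, and

$$f_i(\rho)\le\kappa W_i\operatorname{dist}(\rho,H_i).\tag{19}$$

Consider an exploring step of stage $j$. On $I_{j+1}$, the function $V$ is an affine function plus a function with Lipschitz constant at most $K(1+\kappa)W_j\le2W_j/\Delta$. Each $a\in\mathcal A_{j+1}$ has $V(c(a))-r(a)\le4\delta_j$. Also, $x_t=\phi_t\bar c+(1-\phi_t)x_t'$ and $(1-\phi_t)|x_t-x_t'|\le2\phi_t$. The affine part cancels, and we obtain

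$$V(x_t)-r^\top u_t\le f_j(x_t)+O(\phi_tW_j/\Delta).$$

Within the stage, $\sum_tq_t\phi_t\le m/W_j$. So exploration adds $O(km/\Delta)$ over all stages.

It remains to sum $q_tf_i(x_t)$, where $t$ is in stage $j$ and $i\le j$ is the largest index with $x_t\in I_i$.

- Steps with $i=j=k$ contribute at most $2\delta_kT\le m$.
- Steps with $i=j<k$ contribute $O(\kappa\Psi_j/\lambda)$ for each $j$, by (19) and Lemma 4(c).
- Steps with $i<j$ have $x_t\notin I_{i+1}$, so $\operatorname{dist}(x_t,H_i)\le\operatorname{dist}(x_t,I_{i+1})$. By Lemma 2, (17) and (19), they contribute $O(\kappa\Psi_J)$ for each $i$.

Since $\kappa/\lambda\le2^{-k}\xi$, we conclude that

$$\sum_tq_t\big(V(x_t)-r^\top u_t\big)=O(\xi\bar\Psi_J+km/\Delta).\tag{20}$$

**Step 5: conclusion.** We have $J+\mathbf 1\{J<k\}\le k$. Combining (16), (18), (20) and Lemma 1(b), the expected regret is at most

$$\big(k+O(k^2\xi)\big)\Gamma+O(km/\Delta).$$

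For large $C_0$, the coefficient of $\Gamma$ is at most $k+\eta$. Substituting $\Gamma=\mathrm{Reg}^*(P)+2/\Delta$ and $m=O(4^k\xi^{-4}\Delta^{-9}T^{\alpha_k}\ln T)$ proves the theorem. ∎

### C.4 Proofs for Corollaries 1 and 2

For Corollary 1, let $k=\lfloor\gamma\rfloor$. Theorem 2 with $\eta=\gamma-k$ makes every $\alpha>\alpha_k$ achievable. Conversely, fix $n$ so large that $2(k+1)n-1>\gamma(2n+3)$. Since $\alpha_k>1/2$, Theorem 1 shows that every policy has $\mathrm{Reg}-\gamma\,\mathrm{Reg}^*=\Omega(T^{\alpha_k})$ on some model.

For the upper bound in Corollary 2, apply Theorem 2 with $k=\lceil\log_2\log_2T\rceil$ and $\eta=1$. Then $\alpha_k\le\frac12+2^{-k}$, so $T^{\alpha_k}\le2\sqrt T$. Also $4^k\le4(\log_2T)^2$.

For the lower bound, let $k=\lfloor(1-\eta/2)\log_2\log_2T\rfloor$. Fix $n$, depending only on $\eta$, such that for large $T$,

$$\frac{2N-1}{2n+3}\ge\Big(1-\frac{2\eta}3\Big)\log_2\log_2T.$$

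Since $\alpha_k\ge\frac12+2^{-k-2}$,

$$\log_2(\Lambda/\sqrt T)\ge\tfrac14(\log_2T)^{\eta/2}-20N(N+1).$$

Both $N$ and $\log(1/\Delta)$ are $O_\eta(\log\log T)$. So for large $T$ Theorem 1 applies, and $\Lambda/\sqrt T$ exceeds every fixed power of $\Delta^{-1}\ln T$. The claim follows. ∎
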